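# The Exponential Cost of Black-Box Control Is a Euclidean Phenomenon

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Hazan showed that controlling an unknown linear system of dimension $d$ along a single trajectory costs $2^{\Omega(d)}$, for randomized and deterministic controllers alike, even when the input matrix is the identity. We identify what causes this cost.

For well-conditioned systems with a square input matrix and adversarial noise, we give an efficient randomized controller with start-up cost $\exp(\tilde O(r^2))$. Here $r$ bounds the spectral norms of the entrywise absolute values of the system matrices, and the exponent $r^2$ is optimal. In particular, such systems with nonnegative matrices of bounded norm can be controlled at quasi-polynomial cost, even if they are dense and all their modes are unstable. Deterministic controllers pay $2^{\Omega(\sqrt d)}$ on the same class. The upper bound extends to a bounded controllability index, and a weaker but still subexponential bound holds with redundant actuators.

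We also prove a converse to the exponential lower bound. Suppose the input matrix is the identity and the dynamics are bounded in an arbitrary absolute norm. Then the optimal exponent is governed by the largest dimension of a well-complemented Euclidean subspace. For $\ell_p$ it is $\tilde\Theta(d^{2/\max(p,\,p/(p-1))})$.

## 1 Introduction

A learner placed in an unknown and unstable environment, with no simulator and no resets, pays for everything it finds out. Chen and Hazan [4] determined this price for linear dynamical systems in the worst case. They gave an efficient controller whose regret is sublinear after a start-up cost exponential in the dimension, and they proved that this cost cannot be avoided. Their hard instance is a Gaussian matrix with full actuation. If that instance were representative, no large system could be controlled as a black box.

This paper asks which systems actually carry the exponential cost. The known ways around it assume that there is little to learn, because there are few unstable modes or the interactions are local. We assume neither. We show that the lower bound needs **cancellation between entries of opposite sign**. When that cancellation is limited, a randomized learner can stabilize a dense system **after polylogarithmically many rounds**. This covers, for example, nonnegative matrices of bounded norm and networks of bounded weighted degree with an unknown graph.

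### 1.1 Statement of results

The learner observes $x_t\in\mathbb R^d$ and chooses $u_t\in\mathbb R^{d_u}$. The state evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
where $A,B$ are unknown and $w_t$ is bounded and adversarial. The **peak** of a trajectory is $\sup_t(\|x_t\|+\|u_t\|)$. The start-up term in the regret is polynomial in the peak (Corollary 3).

Write $|M|$ for the entrywise absolute value of $M$, and $p^*=\max(p,\frac p{p-1})$.

| Systems | Controller | Logarithm of the peak | Source |
|---|---|---|---|
| Bounded spectral norm | any | $\tilde\Theta(d)$ | [4] |
| Nonnegative $A,B$ | randomized | at most $\mathrm{polylog}\,d$ | Theorem 1 |
| Nonnegative $A$, with $B=I$ | deterministic | $\tilde\Theta(\sqrt d)$ | Theorem 7 |
| $\lvert A\rvert,\lvert B\rvert$ of spectral norm at most $r\le\sqrt d$ | randomized | $\tilde\Theta(r^2)$ | Theorem 1, Corollary 6 |
| Bounded $\ell_p$ operator norm | randomized | $\tilde\Theta(d^{2/p^*})$ | Theorem 1, Corollary 6 |
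| Nonnegative $A,B$, with $d_u>d$ | randomized | $\tilde O(\sqrt{d_u})$ | Theorem 2 |

*Table 1. The bounds on the norms and on the conditioning of $B$ are large enough constants. The matrix $B$ is square except in the last row.*

Our main results are the following.

1. An efficient randomized algorithm has peak $\exp(r^2\,\mathrm{polylog}\,d)$, and every algorithm can be forced to $\exp(\Omega(r^2))$. A normalized Gaussian matrix has $r\approx\sqrt d$, which recovers the exponent $d$. For a nonnegative matrix, $r$ is just the spectral norm.

2. For $B=I$ and every absolute norm, the instance of [4] is essentially the only obstruction. Either a large copy of it fits into the class with logarithmic distortion, or control is cheap (Theorem 5).

3. Randomization is necessary. On nonnegative systems, every deterministic controller can be forced to peak $2^{\Omega(\sqrt d)}$.

The main difficulty is that the system cannot be identified in spectral norm in the time available. Already for $A=\mathbf 1v^\top/d$, each round reveals only one linear functional of $v$. We therefore learn a *periodic* controller. Its first gain shrinks a random state on average, and it may well be destabilizing on its own. The second gain is trained on what the first leaves behind, and so on. After $O(\log d)$ gains the average is so small that it bounds the worst case.

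### 1.2 Related work

**Online control without a stabilizing controller.** Regret bounds in this setting begin with Abbasi-Yadkori and Szepesvári [1]. Efficient algorithms were given by Chen and Hazan [4] for adversarial noise and by Lale et al. [15] for stochastic noise. Chen, Ghai, Hazan and Megretski [5] treat a square, well-conditioned $B$, as in our Theorem 1, and obtain $\ell_2$-gain $2^{\tilde O(d)}$. Ho [12] studies the exact value of a scalar adversarial problem. Tsiamis et al. [21] exhibit a different source of hardness, a large controllability index, which our results do not remove.

**Avoiding the dependence on the dimension.** Hu, Wierman and Qu [13] and Zhang, Nakahira and Qu [23] obtain state bounds $2^{O(m\log d)}$ for $m$ unstable modes, under spectral assumptions and without adversarial noise. We allow $m=d$. Yu, Ho and Wierman [22] exploit a known network structure. Regret bounds for sparse systems [14] and dimension-free bounds [18] start from a stabilizing controller.

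**Matrix-vector complexity.** Our first phase inverts $B$ without access to $B^\top$. For general orthogonal matrices this takes $\Omega(d)$ products [6]; see also [11].

**Techniques.** Large probing controls and the Gaussian lower bound are from [4]. The regression step is the square-root Lasso [2], and Lemma 4 is an oracle inequality of a standard type. Training each stage on the output of the earlier stages appears in forward training for imitation learning [20] and in the golfing scheme [10]. Lemma 13 is a random factorization in the manner of [3], and complemented Euclidean subspaces of $\ell_p^d$ are classical [7]. The deterministic bounds use a resisting oracle [17] and the projection algorithm with a dead zone [8].

## 2 Setting and Background

The pair $(A,B)$ is fixed before the interaction. Even when the matrices are nonnegative, states and controls may have either sign.

**Assumption 1.** We have $\|x_1\|\le1$ and $\|w_t\|\le 1$. The disturbance $w_t$ may depend on the whole past, including $u_t$ and the coins used so far.

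**Assumption 2.** The matrix $B$ is square. There are $p\in[1,\infty]$ and a matrix $P$ such that, in the $\ell_p$ operator norm,
$$\|I-PB\|_p\le1-\gamma,\qquad \|M\|_p\le\beta\ \text{ and }\ \big\||M|\big\|_p\le r\quad\text{for }M\in\{A,B,P\}.$$
The learner knows $\beta,r\ge1$ and $\gamma\in(0,1]$. It does not know $p$ or $P$.

Assumption 2 implies $\|B^{-1}\|_p\le\beta/\gamma$. It has two main instances.

**(a)** Suppose the spectral norms satisfy $\|A\|,\|B\|\le\beta$ and $\|(BB^\top)^{-1}\|\le\kappa$. Take $p=2$, $P=B^\top/\beta^2$ and $\gamma=1/(\kappa\beta^2)$. Then $r$ need only bound $\||A|\|$ and $\||B|\|$. If $A$ and $B$ are nonnegative, then $r=\beta$ works.

**(b)** Suppose $\|A\|_p,\|B\|_p,\|B^{-1}\|_p\le\beta$. Take $P=B^{-1}$, $\gamma=1$ and $r=\beta d^{1/p^*}$. Indeed, each row of $|M|$ has dual norm at most $\|M\|_p$, so $\||M|\|_p\le d^{1/p}\|M\|_p$. Transposing gives the same bound with $d^{1-1/p}$.

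The last computation also shows that we may always assume $r\le\beta\sqrt d$.

### 2.1 Notations

Norms without a subscript are Euclidean or spectral. The symbol $\circ$ is the entrywise product, and inequalities between vectors are coordinatewise. The letters $c,C$ denote absolute constants. Throughout, $d\ge2$, the failure probability is $\delta\le1/2$, and $g$ is a standard Gaussian vector. The notations $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors. An efficient algorithm uses polynomially many arithmetic operations and convex programs per round.

For a centered Gaussian vector $X$, let
$$\sigma(X)=\big(\|X_i\|_{L_2}\big)_i,\qquad N(X)=\|\sigma(X)\|_p .$$
The quantity $N$ satisfies the triangle inequality. Moreover,
$$N(MX)\le\|M\|_p\,N(X),\qquad \|M\|\le\|M\|_F\le\sqrt d\,N(Mg). \tag{1}$$
For $p<\infty$ the first bound holds because $\mathbb E\|X\|_p^p$ is a fixed multiple of $N(X)^p$. For $p=\infty$ it follows from $\sigma(MX)\le|M|\sigma(X)$.

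### 2.2 Three known inequalities

**Fact A (matrix deviation [16]).** Let $S$ be a symmetric set of Euclidean radius $R$, and let $w=\mathbb E\sup_{y\in S}\langle g,y\rangle$. Let $g_1,\dots,g_q$ be independent copies of $g$. With probability at least $1-\delta$, every $y\in S$ satisfies
$$\Big|\Big(\tfrac1q\textstyle\sum_t\langle g_t,y\rangle^2\Big)^{1/2}-\|y\|\Big|\le C\big(w+R\sqrt{\ln(2/\delta)}\big)/\sqrt q .$$

**Fact B (Grothendieck; see [19]).** Suppose $|\sum_{ij} M_{ij}s_it_j|\le1$ for all signs $s_i,t_j$. Then $|\sum_{ij} M_{ij}\langle y_i,z_j\rangle|\le2$ for all $y_i,z_j$ in the unit ball of a Hilbert space.

**Fact C (Chevet and Gordon [9]).** Let $\phi$ be a seminorm on $\mathbb R^d$ with $\phi(h)\le\epsilon\|h\|$, and let $G$ be a $d\times m$ standard Gaussian matrix. Then
$$\mathbb E\phi(g)-\epsilon\sqrt m\le\mathbb E\min_{\|z\|=1}\phi(Gz)\le\mathbb E\max_{\|z\|=1}\phi(Gz)\le\mathbb E\phi(g)+\epsilon\sqrt m .$$

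## 3 Algorithm and main theorem

The algorithm has one statistical subroutine. Let $X$ and $Y$ be linear functions of $g$. The call $\mathrm{Fit}(X\to Y)$ draws $q$ fresh copies of $g$, and evaluates $(X,Y)$ on each of them to accuracy $\epsilon\tau/8$ per coordinate. It returns the matrix whose $i$-th row minimizes
$$\|Y_i-\theta^\top X\|_{\rm emp}+\frac\epsilon2\sum_j|\theta_j|\big(\|X_j\|_{\rm emp}+\tau\big), \tag{2}$$
where $\|\cdot\|_{\rm emp}$ is the root mean square over the samples.

The matrices $F_j$ and $U_\ell$ below involve the unknown system and are never formed. They are applied to vectors by probing the plant, as described in Section 4.1.

> **Algorithm 1: Periodic black-box control**
>
> **Input:** $\beta,\gamma,r,\delta$. Set
> $$\epsilon=\frac{\gamma^2}{48\beta^4r},\quad \tau=\frac{\gamma}{192\beta^2d^2},\quad n=\Big\lceil\frac2\gamma\ln\frac{4d^2\beta^3}\gamma\Big\rceil,\quad L=\lceil\log_2 (4d^2)\rceil,\quad q=\Big\lceil \frac C{\epsilon^{2}}\ln\frac{dnL}\delta\Big\rceil .$$
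>
> **Phase 1: Inverting $B$.** Let $F_0=I$. For $j=0,\dots,n-1$, set
> $$\hat P_j=\mathrm{Fit}(BF_jg\to F_jg),\qquad F_{j+1}=(I-\hat P_jB)F_j .$$
>
> **Phase 2: Learning the gains.** Let $U_0=I$. For $\ell=0,\dots,L-1$, put $\xi=U_\ell g$ and $K=0$, and repeat the following three steps $n$ times.
>
> 1. With $y=(A+BK)\xi$, compute $\Theta=\mathrm{Fit}((\xi,K\xi)\to y)$.
> 2. With $\hat y=\Theta\binom{\xi}{K\xi}$, compute $\Psi=\mathrm{Fit}(\hat y\to B^{-1}y)$.
> 3. Update $K\leftarrow K-\Psi\Theta\binom IK$.
>
> Then set $K_\ell=K$ and $U_{\ell+1}=(A+BK_\ell)U_\ell$.
>
> **Phase 3: Control.** Apply the gains $K_0,\dots,K_{L-1}$ cyclically.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is efficient. Let $\Lambda=(\beta/\gamma)\ln(8d/\delta)$. With probability at least $1-\delta$, the first two phases last $r^2\,\mathrm{poly}(\Lambda)$ rounds, $\|U_L\|\le1/2$, and*
$$\sup_{t\ge1}\big(\|x_t\|+\|u_t\|\big)\le\exp\big(r^2\,\mathrm{poly}(\Lambda)\big).$$

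When there are more actuators than states, we have a weaker bound.

**Theorem 2.** *Let $\beta,\kappa,r\ge1$ be known. Suppose Assumption 1 holds, $\|A\|,\|B\|\le\beta$, $BB^\top\succeq I/\kappa$, and $\||A|\|,\||B|\|\le r$. An efficient randomized algorithm has, with probability at least $1-\delta$, peak at most*
$$\exp\big(r\sqrt{d_u}\,\mathrm{poly}(\beta,\kappa,\ln(d_u/\delta))\big).$$

To state the regret bound we adopt the setting of [4]:

- The matrices satisfy $\|A\|,\|B\|\le\beta$.
- The matrix $C_k=[B\ AB\ \cdots\ A^{k-1}B]$ satisfies $C_kC_k^\top\succeq I/\kappa$.
- The costs are convex and vanish at the origin. Their gradients have norm at most $GD$ whenever $\|x\|,\|u\|\le D$.

Regret is measured against the disturbance-action controllers of [4], and $\mathcal L=kd_u+d+G+\beta+\kappa$.

**Corollary 3.** *In this setting and under Assumption 1, let $r\ge1$ be a known bound on $\||A^k|\|$ and $\||C_k|\|$. An efficient algorithm has, with probability at least $1-\delta$,*
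$$\mathrm{Regret}_T\le G\exp\Big(\mathcal E\cdot\mathrm{poly}\big(k\beta^k,\kappa,\ln(dd_u/\delta)\big)\Big)+\tilde O\big(\mathrm{poly}(\mathcal L,\beta^k)\,T^{2/3}\big).$$
*Here $\mathcal E=r^2$ if $kd_u=d$, and $\mathcal E=r\sqrt{kd_u}$ in general. For nonnegative $A$ and $B$ one can take $r=\sqrt k\beta^k$.*

Consider nonnegative systems with $k,\beta,\kappa$ fixed. The start-up cost $2^{\tilde O(d)}$ of [4] becomes $2^{\mathrm{polylog}\,d}$ when $C_k$ is square. For every shape of $C_k$ it is at most $2^{\tilde O(\sqrt{\mathcal L})}$.

## 4 Analysis Outline

Complete proofs are in Appendices A to C.

### 4.1 The plant as a matrix-vector oracle

A control much larger than the current state drowns out both the state and the noise. Two rounds therefore reveal $Bv$ and $ABv$ for any chosen $v$, to any accuracy. We call this a *probe*.

Each probe that we use multiplies the state by at most $\exp(\mathrm{poly}(\Lambda))$. So the logarithm of the peak is at most the number of probes times $\mathrm{poly}(\Lambda)$.

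### 4.2 Learning on a distribution

The following guarantee holds for every covariance, however degenerate. This is essential, because the later covariances are produced by the learner's own errors.

**Lemma 4.** *Let $(X,Y)$ have $D$ coordinates in total, let $\epsilon\le1$, and let $q\ge C\epsilon^{-2}\ln(2D/\delta)$. Put $s=\sigma(X)+\tau\mathbf 1$. With probability at least $1-\delta$, for arbitrary evaluation errors within the stated accuracy, $\hat M=\mathrm{Fit}(X\to Y)$ satisfies*
$$\sigma(Y-\hat MX)+\frac\epsilon4|\hat M|s\le(1+\epsilon)\,\sigma(Y-MX)+\epsilon|M|s+\tau\mathbf 1\qquad\text{for every matrix }M. \tag{3}$$

The term $\epsilon|M|s$ is where absolute values enter. Making it small requires $\epsilon\approx1/r$, and hence $q\approx r^2\log d$.

### 4.3 From average contraction to stability

Take $B=I$ for illustration, and let $K_\ell=-\mathrm{Fit}(\xi\to A\xi)$. Ignoring $\tau$, inequality (3) with $M=A$ gives
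$$N(U_{\ell+1}g)\le\epsilon r\,N(U_\ell g).$$
After $O(\log d)$ stages, (1) yields $\|U_L\|\le1/2$. This is a bound on an operator norm, so it protects against every disturbance sequence.

When $B$ is unknown, Phase 1 learns an iteration that solves linear systems in $B$. This supplies the labels $B^{-1}y$ for Phase 2. Each pass of the inner loop then imitates the update $K\leftarrow K-P(A+BK)$, although none of $P,A,B$ is known.

## 5 Lower Bounds and a Converse

A norm $\|\cdot\|_E$ on $\mathbb R^d$ is *absolute* if it is invariant under changes of sign of the coordinates. Examples are weighted $\ell_p$ norms, mixed norms and Orlicz norms.

**Definition 1.** Let $\mathrm{Peak}(E,\beta)$ be the infimum of those $H$ for which some randomized controller guarantees $\sup_t(\|x_t\|_E+\|u_t\|_E)\le H$ with probability at least $1/2$. The guarantee must hold whenever $B=I$, $\|A\|_{E\to E}\le\beta$, and $\|x_1\|_E,\|w_t\|_E\le1$.

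**Definition 2.** For $\lambda\ge1$, let $\mathrm{euc}_\lambda(E)$ be the largest $m$ for which there are linear maps $J:\ell_2^m\to E$ and $Q:E\to\ell_2^m$ with $QJ=I$ and $\|J\|\|Q\|\le\lambda$.

**Theorem 5.** *For every absolute norm $E$ on $\mathbb R^d$ and every $\beta\ge12$,*
$$\tfrac12\,\mathrm{euc}_{\beta/12}(E)-\log_2\beta-C\ \le\ \log_2\mathrm{Peak}(E,\beta)\ \le\ \mathrm{euc}_{C\beta^2\ln d}(E)\cdot\beta^2\,\mathrm{polylog}(\beta d).$$
*The upper bound is attained by an efficient controller.*

The upper bound is the new part, and we prove it in Appendix D. The lower bound transports the argument of [4], which we recall.

*Proof of the lower bound.*

**The Euclidean instance.** Consider $y_{t+1}=My_t+v_t$ in $\mathbb R^m$, with $y_1=e_1$ and controls $v_t$. Let $M$ have independent Gaussian entries of mean zero and variance $16/m$. Let $h_t$ be the distance from $y_t$ to $\mathrm{span}(y_1,\dots,y_{t-1})$.

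Condition on the controller's coins and on $y_1,\dots,y_t$. This fixes $v_t$ and the action of $M$ on that span. On the orthogonal complement, $M$ is still Gaussian. Hence $y_{t+1}$ is Gaussian with covariance $16h_t^2I/m$.

For $t\le m/2$, project $y_{t+1}$ orthogonally to $y_1,\dots,y_t$. A nonzero mean only decreases the Gaussian measure of a centered ball, so
$$\Pr[h_{t+1}<2h_t]\le\Pr[\chi^2_{\lceil m/2\rceil}<m/4]\le e^{-m/32}.$$
Also $\Pr[\|M\|>12]\le e^{-m/2}$. For large $m$, averaging gives a fixed $M$ with $\|M\|\le12$ such that $\sup_t\|y_t\|\ge2^{\lfloor m/2\rfloor}$ with probability at least $3/4$.

**The embedding.** Take $J,Q$ from Definition 2 with $\|J\|=1$ and $\|Q\|\le\beta/12$. Let $A=JMQ$, $x_1=Je_1$ and $w_t=0$. Then $\|A\|_{E\to E}\le\beta$, and $y_t=Qx_t$ follows the Euclidean system with $v_t=Qu_t$.

Since $x_{t+1}=J(y_{t+1}-Qu_t)+u_t$, a controller that observes $x$ can be simulated by one that observes $y$. Finally, $\|x_t\|_E\ge12\|y_t\|/\beta$. For bounded $m$ the claim is trivial, because $\mathrm{Peak}(E,\beta)\ge1$. ∎

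**Corollary 6.** *The following hold with $B=I$ and no noise.*

*(a) Let $C\le r\le\sqrt d$. For every randomized controller there is an $A$ with $\|A\|\le12$ and $\||A|\|\le r$ on which the peak is at least $2^{cr^2}$ with probability at least $3/4$.*

*(b) For fixed $1<p<\infty$ and fixed $\beta\ge\beta_0(p)$, we have $\log\mathrm{Peak}(\ell_p^d,\beta)=\tilde\Theta(d^{2/p^*})$. For $p\in\{1,\infty\}$ and fixed $\beta$, the peak is at most quasi-polynomial.*

*Proof.* For (a), place the Euclidean instance on $m=\lfloor r^2/144\rfloor$ coordinates. Then $\||M|\|\le\|M\|_F\le12\sqrt m\le r$.

In (b), the upper bounds follow from Theorem 1 with instance (b) of Assumption 2, so they hold with noise and with unknown $B$ as well. The lower bound follows from Theorem 5 and $\mathrm{euc}_{144p^*}(\ell_p^d)\ge\lfloor d^{2/p^*}/256\rfloor$, which is checked after Lemma 13. ∎

In [4], randomized and deterministic controllers face the same exponent. On nonnegative systems they do not.

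**Theorem 7.** *Let $B=I$. For every deterministic controller there is a nonnegative $A$, with all row and column sums at most $8$, that forces peak at least $2^{\lfloor\sqrt{d/2}\rfloor-1}$ without noise.*

*Conversely, for $r\ge1$, some deterministic controller has peak $\exp(O(r\sqrt d\,\ln (rd)))$ whenever $\||A|\|\le r$ and Assumption 1 holds.*

The proof is in Appendix E. With costs $\|x\|^2+\|u\|^2$, the gain $-A$ pays $O(1)$ on the hard instances of Corollary 6(a) and Theorem 7. Both results are therefore lower bounds on regret too.

## 6 Conclusion

In the classes studied here, the exponent of black-box control measures how much Euclidean structure the class contains. It can be polylogarithmic for dense systems with $d$ unstable modes, provided the controller is randomized.

Three limitations remain.

- With redundant actuators we prove only the exponent $r\sqrt{d_u}$. We do not know whether $r^2$ is attainable there.
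- Our exponents are polynomial in $\kappa$ and $\beta^k$, while the exponent of [4] is logarithmic in them. The improvement therefore concerns well-conditioned systems with a small controllability index.
- Theorem 5 uses different distortions on its two sides, and its upper bound is open for norms that are not absolute.

## References

[1] Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.

[2] A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

[3] Y. Benyamini and Y. Gordon. Random factorization of operators between Banach spaces. *J. Analyse Math.*, 1981.

[4] X. Chen and E. Hazan. Black-box control for linear dynamical systems. COLT, 2021. arXiv:2007.06650.

[5] X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732.

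[6] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[7] T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

[8] G. Goodwin and K. Sin. *Adaptive Filtering, Prediction and Control*. Prentice-Hall, 1984.

[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[10] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 2011.

[11] D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.

[12] D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

[13] Y. Hu, A. Wierman, and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187.

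[14] M. Ibrahimi, A. Javanmard, and B. Van Roy. Efficient reinforcement learning for high dimensional linear quadratic systems. NeurIPS, 2012.

[15] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar. Reinforcement learning with fast stabilization in linear dynamical systems. arXiv:2007.12291.

[16] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

[17] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] J. Perdomo, M. Simchowitz, A. Agarwal, and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. arXiv:2103.10620.

[19] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

[20] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

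[21] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. Pappas. Learning to control linear systems can be hard. arXiv:2205.14035.

[22] J. Yu, D. Ho, and A. Wierman. Online adversarial stabilization of unknown networked systems. *Proc. ACM Meas. Anal. Comput. Syst.*, 2023.

[23] Z. Zhang, Y. Nakahira, and G. Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234.

## A Proofs for Sections 4.1 and 4.2

**Lemma 8.** *Let $b\ge2$ be a known bound on $\|A\|$ and $\|B\|$, and let $0<\eta\le1$. From any state $x$, two rounds give $Bv$ and $ABv$ up to error $\eta\|v\|$. Every state or control $z$ in these rounds satisfies $1+\|z\|\le4b^4\eta^{-1}(1+\|x\|)$.*

*Proof.* Assume $\|v\|=1$. Play $Sv$ with $S=2b^2(1+\|x\|)/\eta$, and then play $0$. The next two states differ from $SBv$ and $SABv$ by at most $b^2\|x\|+b+1\le\eta S$. Dividing by $S$ gives the estimates. The second claim follows from $1+b^2S+\eta S\le2b^2S$. ∎

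Call a quantity *moderate* if it has a bound $\exp(\mathrm{poly}(\Lambda))$ that is known in advance.

Call a matrix $M$ *accessible* if it has moderate norm and the following holds. Given $v$ and a tolerance $\eta$ with $1/\eta$ moderate, the learner can compute $Mv$ to error $\eta\|v\|$ using $\mathrm{poly}(\Lambda)$ probes, each with moderate inverse tolerance.

**Lemma 9.** *The matrices $B$ and $AB$, and all known matrices of moderate norm, are accessible. So are sums and products of $\mathrm{poly}(\Lambda)$ accessible matrices. If $F$ is accessible and $\|F\|\le1/2$, then $(I-F)^{-1}$ is accessible.*

*Computing $m$ products of accessible matrices with vectors multiplies $1+\|x_t\|$ by at most $\exp(m\,\mathrm{poly}(\Lambda))$.*

*Proof.* The first and last claims follow from Lemma 8. Errors add over a sum. If $j$ factors of norm at most $H$ are each applied with tolerance $\eta\le 1$, the total error is at most $j(H+1)^{j-1}\eta\|v\|$. For the inverse, truncate the Neumann series after $O(\ln(2/\eta))$ terms. ∎

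We nest these rules only a bounded number of times, so all the polynomials have absolute degree.

*Proof of Lemma 4.* Put $\eta=\epsilon/8$, and write the coordinates of $(X,Y)$ as $Z_j=\langle z_j,g\rangle$. Apply Fact A to the convex hull of the vectors $\pm z_j/\|z_j\|$ with $z_j\neq0$. For this set $R\le1$ and $w\le\sqrt{2\ln 2D}$.

The evaluation errors are at most $\eta\tau$ per coordinate. By homogeneity we obtain, simultaneously for all $a$,
$$\Big|\big\|\textstyle\sum_j a_jZ_j\big\|_{\rm emp}-\big\|\sum_j a_jZ_j\big\|_{L_2}\Big|\le\eta\sum_j|a_j|\big(\|Z_j\|_{L_2}+\tau\big). \tag{4}$$

Fix a row $i$, and write
$$R(\theta)=\|Y_i-\theta^\top X\|_{L_2},\qquad \|\theta\|_s=\sum_j|\theta_j|s_j,\qquad y=\|Y_i\|_{L_2}.$$
By (4), the weight $\|X_j\|_{\rm emp}+\tau$ is within $\eta s_j$ of $s_j$. So the penalty in (2) lies between $3\eta\|\theta\|_s$ and $5\eta\|\theta\|_s$. Also by (4), the first term of (2) is within $\eta(\|\theta\|_s+y+\tau)$ of $R(\theta)$.

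Comparing the minimizer $\hat\theta$ with an arbitrary $\theta$ gives
$$R(\hat\theta)+2\eta\|\hat\theta\|_s\le R(\theta)+6\eta\|\theta\|_s+2\eta(y+\tau).$$
Substituting $y\le R(\theta)+\|\theta\|_s$ proves (3). ∎

## B Proof of Theorem 1

Given the past, each call to Fit concerns fixed linear functions of fresh Gaussian vectors. There are $n+2nL$ calls. By a union bound and Markov's inequality, with probability at least $1-\delta$ the event of Lemma 4 holds in every call and every Gaussian vector drawn has moderate norm. We work on this event.

We argue by induction over the calls. The bounds obtained for earlier calls show that the next call involves only accessible matrices, so its samples can be evaluated to the required accuracy.

Two consequences of (3) are used repeatedly. Taking $M=0$ shows that
$$\text{row $i$ of $\hat M$ has $\ell_1$ norm at most }\ 4\big(2\sigma(Y)_i+\tau\big)/(\epsilon\tau). \tag{5}$$
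Next let $\zeta=3d\tau=\gamma/(64\beta^2d)$. For $M=P$ or $M=[A\ B]$ we have $\epsilon\||M|\mathbf 1\|_p\le2d$, because $\epsilon r\le1$. Hence
$$N(Y-\hat MX)\le(1+\epsilon)N(Y-MX)+\epsilon\big\||M|\sigma(X)\big\|_p+\zeta. \tag{6}$$

**Lemma 10.** *After Phase 1, the matrices $B^{-1}$ and $A$ are accessible.*

*Proof.* Let $a_j=N(F_jg)$, so that $a_0\le d$. Use (6) with $M=P$, together with (1):
$$a_{j+1}\le(1+\epsilon)(1-\gamma)a_j+\epsilon r\beta a_j+\zeta\le(1-\gamma/2)a_j+\zeta .$$
Thus $a_j\le de^{-\gamma j/2}+2\zeta/\gamma$. By (5), each $\hat P_j$ has moderate norm, so $F_{j+1}$ is accessible. Moreover $a_n\le1/(2d)$, and (1) gives $\|F_n\|\le1/2$.

Telescoping gives $I-F_n=SB$, where
$$S=\sum_{j=0}^{n-1}(I-\hat P_{n-1}B)\cdots(I-\hat P_{j+1}B)\hat P_j .$$
By Lemma 9, $B^{-1}=(I-F_n)^{-1}S$ and $A=(AB)B^{-1}$ are accessible. ∎

**Lemma 11.** *Let $\nu_\ell=N(U_\ell g)$. Then $\nu_{\ell+1}\le\nu_\ell/2+1/(8d)$, and every gain formed in Phase 2 has moderate norm.*

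*Proof.* Write $\nu=\nu_\ell$, which is at most $d$ by induction. Let $K$ be the gain after $j$ passes of the inner loop. Put
$$\Delta_j=B^{-1}y=(B^{-1}A+K)\xi,\qquad b_j=N(\Delta_j).$$
Then $b_0\le\beta^2\nu/\gamma$ and $N(K\xi)\le b_j+b_0$.

For the first regression, use (6) with $M=[A\ B]$, which has zero residual:
$$\rho:=N(y-\hat y)\le\epsilon r\big(\nu+N(K\xi)\big)+\zeta\le\epsilon r\big(b_j+2\beta^2\nu/\gamma\big)+\zeta .$$

For the second regression, note that
$$\Delta_{j+1}=\Delta_j-\Psi\hat y,\qquad \Delta_j-P\hat y=(I-PB)\Delta_j+P(y-\hat y),\qquad N(\hat y)\le\beta b_j+\rho .$$
So (6) with $M=P$ gives
$$\begin{aligned}b_{j+1}&\le(1+\epsilon)\big((1-\gamma)b_j+\beta\rho\big)+\epsilon r(\beta b_j+\rho)+\zeta\\
&\le(1-\gamma+2\epsilon r\beta)b_j+3\beta\rho+\zeta\\
&\le(1-\gamma+5\epsilon r\beta)b_j+6\epsilon r\beta^3\nu/\gamma+4\beta\zeta\\
&\le(1-\gamma/2)b_j+\gamma\nu/(8\beta)+4\beta\zeta .\end{aligned}$$
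Therefore
$$b_j\le e^{-\gamma j/2}\beta^2\nu/\gamma+\nu/(4\beta)+8\beta\zeta/\gamma .$$
By the choice of $n$, this yields $\nu_{\ell+1}\le\beta b_n\le\nu/2+1/(8d)$.

The labels $y$ and $\Delta_j$ have $N\le4\beta^3d/\gamma$. By (5), $\|\Theta\|,\|\Psi\|\le H$ for some $H=\mathrm{poly}(d\beta/\gamma)$ that does not depend on $j$ or $\ell$. Each pass multiplies $1+\|K\|$ by at most $1+H^2$, and $(1+H^2)^n$ is moderate. By Lemmas 9 and 10, the matrices in the next call are accessible. ∎

Lemma 11 gives $\nu_L\le2^{-L}d+1/(4d)\le1/(2d)$. Hence $\|U_L\|\le1/2$ by (1).

The first two phases compute $O(nLq)=r^2\,\mathrm{poly}(\Lambda)$ products with accessible matrices. Lemma 9 bounds their length and their peak.

For Phase 3, a product of at most $L$ closed-loop matrices has moderate norm. So there is a moderate $H_0$ such that a period starting at $x$ has the following property:
$$\text{its states and controls are at most }H_0(1+\|x\|),\text{ and it ends at norm at most }\|x\|/2+H_0. \tag{7}$$
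The bound on the peak therefore persists for all time. ∎

## C Proofs of Theorem 2 and Corollary 3

### C.1 Redundant actuators

In this subsection $\Lambda=\beta\kappa\ln(8d_u/\delta)$. Note that $d\le d_u$. Set
$$\alpha=\frac1{100\beta^3\kappa},\qquad \epsilon^2=\frac{\alpha}{6r\sqrt{d_u}},\qquad \tau=\epsilon,\qquad q=\lceil C\epsilon^{-2}\ln(d_u/\delta)\rceil .$$
The argument uses a bounded number of random events. For $C$ large they hold together with probability at least $1-\delta$.

**Step 1: approximation outside a small subspace.** Let $M\in\{A,B\}$ be accessible, and let $\hat M=\mathrm{Fit}(g\to Mg)$. By (3), the error $D=M-\hat M$ satisfies $\|D\|_F\le f:=3\epsilon r\sqrt{d_u}$.

For fresh $g_1,\dots,g_q$, compute each $Dg_t$ to error $\alpha/2$, and let $W_M$ be the span of the results. A unit vector $z\perp W_M$ has $|\langle D^\top z,g_t\rangle|\le\alpha/2$ for every $t$.

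Apply Fact A to $\{D^\top z:\|z\|\le1\}$, for which $w,R\le f$. It gives $\|D^\top z\|\le\alpha/2+\epsilon f=\alpha$. Thus $\|\Pi(M-\hat M)\|\le\alpha$ for every orthogonal projection $\Pi$ that vanishes on $W_M$.

**Step 2: a right inverse of $B$.** Let $W=W_B$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. The pseudoinverse $R=(\Pi\hat B)^+$ satisfies
$$\Pi\hat BR=\Pi,\qquad R=R\Pi,\qquad \|R\|\le2\sqrt\kappa,\qquad \|\Pi-\Pi BR\|\le2\alpha\sqrt\kappa . \tag{8}$$
So $R_1=R(I-\Pi+\Pi BR)^{-1}$ is accessible. It vanishes on $W$ and satisfies $\Pi BR_1=\Pi$. Consequently $O=I-BR_1$ is a projection onto $W$, possibly oblique.

Put $Z=I-R_1B$, so that $BZ=OB$. For a unit vector $z\in W$ we have $\langle O^\top z,z\rangle=1$, and hence $\|(BZ)^\top z\|\ge\kappa^{-1/2}$.

Draw a Gaussian matrix $\Omega$ with $Cq$ columns. By Fact A, $\|\Omega^\top y\|\ge\|y\|$ for all $y$ in the subspace $(BZ)^\top W$, whose dimension is at most $q$. So $BZ\Omega$ maps onto $W$, and its pseudoinverse has norm at most $\sqrt\kappa$.

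Compute, column by column, explicit matrices $V\approx Z\Omega$ and $Y\approx BZ\Omega$, with the columns of $Y$ projected onto $W$. Let $R_2=R_1+VY^+O$. Then
$$I-BR_2=(Y-BV)Y^+O,$$
which has norm at most $1/2$ once the accuracy is a small enough inverse polynomial. Therefore $R_*=R_2(BR_2)^{-1}$ is an accessible right inverse of $B$, and $A=(AB)R_*$ is accessible.

**Step 3: the gain.** Apply Step 1 to $A$. Redefine $\Pi$ as the projection onto $(W_A+W_B)^\perp$, and redefine $R=(\Pi\hat B)^+$. Then (8) still holds. Let
$$K=-R\hat A\Pi-R_*A(I-\Pi),\qquad M=A+BK=(A-BR\hat A)\Pi .$$
From (8) and $\|\Pi\hat A\|\le2\beta$ we get $\|M\|\le5\beta^2\sqrt\kappa$, and
$$\|\Pi M\|\le\|\Pi(A-\hat A)\|+\|\Pi-\Pi BR\|\,\|\Pi\hat A\|\le5\alpha\beta\sqrt\kappa .$$
Since $M^2=M\Pi M$, we have $\|M^2\|\le1/4$.

The second term of $K$ is computed on an orthonormal basis of $W_A+W_B$. Inverse polynomial accuracy keeps $\|M^2\|\le1/2$, so (7) holds with period two. In total we computed $O(q)=r\sqrt{d_u}\,\mathrm{poly}(\Lambda)$ accessible products. Lemma 9 proves Theorem 2. ∎

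### C.2 Regret

We use the following result from [4, Sections 4.2 and 4.3]. There is an $\epsilon_0=1/\mathrm{poly}(d,k,\kappa,\beta^k)$ with this property. Given $\epsilon_0$-accurate estimates of $A$ and $B$, and a current state $x$, the last two phases of their algorithm contribute, with high probability, at most
$$G\,\mathrm{poly}(d,k,\kappa,\beta^k)\,(1+\|x\|)^3+\tilde O\big(\mathrm{poly}(\mathcal L,\beta^k)\,T^{2/3}\big)$$
to the regret. It remains to produce the estimates cheaply.

Observed every $k$ rounds, the plant is the system $(A^k,C_k)$ with noise of norm at most $k\beta^k$. After rescaling, Theorem 2 applies to it. If $C_k$ is square, Theorem 1 applies through instance (a). The intermediate states are larger by a factor of at most $\mathrm{poly}(k\beta^k)$. In both cases we obtain a controller that satisfies (7).

This controller provides resets. For each $i\le d_u$, play $Se_i$ followed by $k$ zero controls, where $S=(k+1)\beta^{k+1}(1+\|x\|)/\eta$. This reveals $A^jBe_i$ for $0\le j\le k$ to error $\eta$. Then run $O(\ln(2k\beta^k/\eta))$ periods of the controller. By (7), the state returns to norm at most $(1+\|x\|)/2+2H_0$. So the growth does not compound over $i$.

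We now have estimates $\hat C$ of $C_k$ and $\hat Y$ of $AC_k$, and the first block of $\hat C$ estimates $B$. For small $\eta$, the matrix $\hat C$ has full row rank and $\|\hat C^+\|\le2\sqrt\kappa$. Let $\hat A=\hat Y\hat C^+$. Then $\hat A-A=(\hat Y-A\hat C)\hat C^+$, so an inverse polynomial $\eta$ gives accuracy $\epsilon_0$.

All of this takes polynomially many rounds. Each round costs at most $O(G)$ times the squared peak. Corollary 3 follows. ∎

## D Proof of the Upper Bound in Theorem 5

Let $E^*$ be the dual norm, which is also absolute. For $0<\epsilon\le1$ define
$$[a]_E=\max\Big\{\|a\|_E,\ \epsilon^{-1}\sup_{\|h\|\le1}\|h\circ a\|_E\Big\},$$
and define $[b]_{E^*}$ in the same way. These norms are absolute, and hence monotone. They are small only on vectors whose mass is spread over many coordinates.

Lemma 12 will show that regression errors are spread, both in $E$ and in $E^*$. Lemma 13 shows that a correlated pair of spread vectors produces a complemented Euclidean subspace.

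**Lemma 12.** *Let $\|A\|_{E\to E}\le\beta$. Let $\Gamma_{ij}=\langle y_i,z_j\rangle$ for vectors in the unit ball of a Hilbert space, and suppose $|\Gamma_{ij}|\le\epsilon$. Then $T=A\circ\Gamma$ satisfies*
$$[Ta]_E\le2\beta\|a\|_E,\qquad [T^\top b]_{E^*}\le2\beta\|b\|_{E^*}.$$

*Proof.* Fix $a,b$ with $\|a\|_E,\|b\|_{E^*}\le1$. Changes of sign are isometries, so the matrix $(b_iA_{ij}a_j/\beta)$ satisfies the hypothesis of Fact B. This gives $|\langle b,Ta\rangle|\le2\beta$.

Now let $\|h\|\le1$. We have $h_i\Gamma_{ij}=\langle e_i,z_j'\rangle$, where $z_j'=(h_l\Gamma_{lj})_l$ has norm at most $\epsilon$. Fact B gives $|\langle b,h\circ Ta\rangle|\le2\beta\epsilon$. This proves the first bound. The second is the first bound applied to $A^\top$, $\Gamma^\top$ and $E^*$. ∎

**Lemma 13.** *Suppose $[a]_E\le1$, $[b]_{E^*}\le1$, $\langle a,b\rangle\ge\mu$ and $\epsilon\sqrt m\le\sqrt\mu/16$. Then $\mathrm{euc}_\lambda(E)\ge m$ for*
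$$\lambda=\frac{36}\mu\big(1+\mathbb E\|a\circ g\|_E\big)\big(1+\mathbb E\|b\circ g\|_{E^*}\big)\le\frac{C\ln d}\mu .$$

*Proof.* We may assume $a,b\ge0$. Note that $\mu\le1$, and that $a_ib_i\le\|a_ie_i\|_E\|b_ie_i\|_{E^*}\le\epsilon^2$.

Let $G$ be a $d\times m$ Gaussian matrix. Put $J=\mathrm{diag}(a)G$ and $Q_0=G^\top\mathrm{diag}(b)$. By Fact C and Markov's inequality, each of the bounds
$$\|J\|\le3(1+\mathbb E\|a\circ g\|_E),\qquad \|Q_0\|\le3(1+\mathbb E\|b\circ g\|_{E^*})$$
fails with probability at most $1/3$.

Let $\phi(h)=(\sum_i a_ib_ih_i^2)^{1/2}$, so that $z^\top Q_0Jz=\phi(Gz)^2$. Jensen's inequality gives $\mathbb E\phi(g)\ge\sqrt\mu\;\mathbb E|g_1|\ge\frac34\sqrt\mu$. By Fact C, the variable $\min_{\|z\|=1}\phi(Gz)$ has mean at least $\frac{11}{16}\sqrt\mu$. It is $\epsilon$-Lipschitz in $G$, so its variance is at most $\epsilon^2\le\mu/256$. By Chebyshev's inequality it is below $\sqrt\mu/2$ with probability at most $1/9$.

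Some $G$ therefore satisfies both norm bounds and $Q_0J\succeq(\mu/4) I$. Take $Q=(Q_0J)^{-1}Q_0$. The last inequality in the statement holds because both expectations are at most $\mathbb E\|g\|_\infty\le\sqrt{2\ln2d}$. ∎

For $E=\ell_p^d$, take $a=d^{-1/p}\mathbf 1$, $b=d^{1/p-1}\mathbf 1$, $\mu=1$ and $\epsilon=d^{-1/p^*}$. Both expectations are then at most $\sqrt{p^*}$. This gives the bound used in Corollary 6.

**The controller.** Rescale the coordinates so that $\|e_i\|_E=1$. Then $\|x\|_\infty\le\|x\|_E\le\|x\|_1$, so passing between $E$ and $\ell_2$ costs only factors polynomial in $d$. Set
$$\mu=\frac1{32\beta^2},\quad m=\mathrm{euc}_{C\beta^2\ln d}(E)+1,\quad \epsilon=\frac{\sqrt{\mu/m}}{16},\quad \tau=\frac{\epsilon}{24d^2},\quad L=2\lceil\log_2(8d^2)\rceil,$$
and $q=\lceil C\epsilon^{-2}\ln d\rceil$. By Lemma 13 and the choice of $m$,
$$\langle a,b\rangle\le\mu\,[a]_E\,[b]_{E^*}\qquad\text{for all }a,b. \tag{9}$$

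Since $B=I$, probes give products with $A$ directly. Starting from $U_0=I$, let
$$K_\ell=-\mathrm{Fit}(U_\ell g\to AU_\ell g),\qquad U_{\ell+1}=(A+K_\ell)U_\ell ,$$
and then apply $K_0,\dots,K_{L-1}$ cyclically. As in Appendix B, we work on the good event, which has probability at least $1/2$.

**One stage.** Write $\xi=U_\ell g$ and $s_\ell=\sigma(\xi)+\tau\mathbf 1$. Optimize the comparator in (3) row by row. This gives $s_{\ell+1}\le2\psi+2\tau\mathbf 1$, where
$$\begin{aligned}\psi_i&=\min_\theta\Big\{\|(A\xi)_i-\theta^\top\xi\|_{L_2}+\epsilon\sum_j|\theta_j|s_{\ell,j}\Big\}\\
&=\max\Big\{\mathbb E[y\,(A\xi)_i]:\ \|y\|_{L_2}\le1,\ \ |\mathbb E[y\,\xi_j]|\le\epsilon s_{\ell,j}\text{ for all }j\Big\}.\end{aligned}$$
The second line is the minimax theorem in the finite-dimensional span of the $\xi_j$.

Let $y_i$ attain the maximum, and put $\Gamma_{ij}=\mathbb E[y_i\,\xi_j/s_{\ell,j}]$. This matrix satisfies the hypotheses of Lemma 12. With $T_\ell=A\circ\Gamma$ we have $\psi=T_\ell s_\ell$, and so
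$$0\le s_{\ell+1}\le2T_\ell s_\ell+2\tau\mathbf 1 .$$

**Two stages.** By Lemma 12 and $[\mathbf 1]_E\le d/\epsilon$,
$$[s_{\ell+1}]_E\le4\beta\|s_\ell\|_E+2\tau d/\epsilon .$$
By (9) and the second bound of Lemma 12,
$$\|T_{\ell+1}s_{\ell+1}\|_E=\sup_{\|b\|_{E^*}\le1}\langle s_{\ell+1},T_{\ell+1}^\top b\rangle\le2\beta\mu\,[s_{\ell+1}]_E .$$
Combining these inequalities,
$$\|s_{\ell+2}\|_E\le16\beta^2\mu\|s_\ell\|_E+\frac{3\tau d}\epsilon=\frac12\|s_\ell\|_E+\frac1{8d}.$$
Since $\|s_0\|_E\le2d$, we get $\|s_L\|_E\le1/(2d)$. Therefore $\|U_L\|\le1/2$.

All the $s_\ell$ have norm at most $\mathrm{poly}(\beta d)$, and $m\le d+1$. By (5), the gains have norm at most $\mathrm{poly}(\beta d)$. So Lemma 9 and (7) apply with $\Lambda=\ln(\beta d)$. The number of accessible products is $O(Lq)=O(\beta^2m\ln^2d)$, which proves the bound. ∎

## E Deterministic Black-Box Control Algorithms

We prove Theorem 7.

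**The construction.** Let $n=\lfloor\sqrt{d/2}\rfloor$ and $s=2n$. Choose disjoint blocks $I_1,\dots,I_n$ of $s$ coordinates each, with indicator vectors $\mathbf 1_1,\dots,\mathbf 1_n$. For vectors $v_t$ supported on $I_t$ with entries in $[-1,1]$, let
$$A_0=\frac4s\sum_{t<n}\mathbf 1_{t+1}\mathbf 1_t^\top,\qquad A=A_0+\frac4s\sum_{t<n}v_{t+1}v_t^\top .$$
The entries of $A$ lie in $[0,8/s]$, and each row and each column has at most $s$ nonzero entries. Take $v_1=\mathbf 1_1$ and $x_1=v_1/\sqrt s$.

Suppose that $v_1,\dots,v_t$ and $x_1,\dots,x_t$ are defined, with $t<n$. They determine $u_t$. Put $z_t=A_0x_t+u_t$, and let $v_{t+1}$ be an extreme point of
$$\{v\in[-1,1]^{I_{t+1}}:\ v\perp x_1,\dots,x_t,z_t\}.$$
At most $t+1\le n$ of its coordinates lie strictly between $-1$ and $1$, so $\|v_{t+1}\|^2\ge s/2$. Define
$$x_{t+1}=z_t+\frac4s\sum_{j\le t}\langle v_j,x_t\rangle v_{j+1}.$$
Every $v_j$ with $j>t$ is orthogonal to $x_t$. Hence $x_{t+1}=Ax_t+u_t$ for the final matrix $A$.

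**The growth of the state.** The blocks are disjoint and $v_{t+1}\perp z_t$, so
$$\langle v_{t+1},x_{t+1}\rangle=\frac4s\|v_{t+1}\|^2\langle v_t,x_t\rangle\ge2\langle v_t,x_t\rangle .$$
Since $\langle v_1,x_1\rangle=\sqrt s\ge\|v_n\|$, we obtain $\|x_n\|\ge2^{n-1}$.

**The matching controller.** Let $q=\lceil r\sqrt d\rceil$. By Fact A, there are fixed vectors $g_1,\dots,g_q$ of norm at most $\mathrm{poly}(rd)$ such that
$$\|a\|\le\max_t|\langle a,g_t\rangle|+C\sqrt{(\ln d)/q}\;\|a\|_1\qquad\text{for all }a .$$
Probe each $Ag_t$ to error $1/d$. By Lemma 8, the peak during these probes is $\exp(O(q\ln(rd)))$.

Let row $i$ of $\hat A$ have the least $\ell_1$ norm among the rows that match the measurements to within $1/d$. Then
$$\|A_i-\hat A_i\|\le2/d+2C\sqrt{(\ln d)/q}\;\|A_i\|_1 .$$
Since $\sum_i\|A_i\|_1^2=\||A|\mathbf 1\|^2\le r^2d$, we have $\Phi:=\|A-\hat A\|_F^2=O(r\sqrt d\ln d)$.

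From then on, play $u_t=-\hat Ax_t$. Whenever $\|x_{t+1}\|\ge4$, add $x_{t+1}x_t^\top/\|x_t\|^2$ to $\hat A$. Write $\rho_t=\|x_{t+1}\|/\|x_t\|$. Such an update decreases $\|A-\hat A\|_F^2$ by
$$\frac{\|x_{t+1}-w_t\|^2-\|w_t\|^2}{\|x_t\|^2}\ge\frac{\rho_t^2}2 .$$
Over any set of updates, it follows that $\sum\ln\rho_t\le\sum\rho_t^2/2\le\Phi$. Every round without an update ends at norm below $4$. So the state never exceeds $e^{\Phi}\max(4,\|x\|)$, where $x$ is the state after the probes. The controls are larger by a factor of at most $r+\sqrt\Phi$. ∎
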